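# The optimal $\ell_\infty$ low-rank error of a rounded Gaussian matrix, and why gradient descent finds it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be the entrywise rounding of an $m\times n$ product of Gaussian factors of fixed rank $r\ge2$, with $m\asymp n$. Solvers for $\ell_\infty$-norm low-rank approximation have been compared on this instance, using only the obvious bound $\mathrm{OPT}\le 1/2$. We determine the order of $1/2-\mathrm{OPT}$. It is $1/n$ for $r\ge3$, but $1/(n\log^{1/4}n)$ for $r=2$.

We also show that the instance is tractable. With high probability, every stationary point with error below $\frac23r^{-3/2}\log n$ has error at most $\mathrm{OPT}+n^{-4/3}$. Gradient descent on the `logsumexp` objective, started at the SVD, reaches this accuracy in polynomially many steps. Its output rounds exactly to $M$, and recovers almost all of the unrounded entries to within $n^{-1+o(1)}$. No dither or noise is assumed.

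## 1 Introduction

This paper is about the problem

$$\mathrm{OPT}=\min_{U\in\mathbb R^{m\times r},\,V\in\mathbb R^{n\times r}}|M-UV^\top|_\infty,\qquad M=\mathtt{round}(\widetilde U\widetilde V^\top).\tag{1}$$

The hidden factors $\widetilde U,\widetilde V$ have $r$ columns and independent $N(0,1)$ entries, and $|\cdot|_\infty$ is the largest absolute entry. Gillis and Shitov [8] introduced (1) as a model for recovering a quantized low-rank matrix. Kyrillidis [11] used it to test a solver that smooths the norm by `logsumexp` and runs gradient descent on the factors.

For general $M$, the problem is NP-hard already when $r=1$ [8]. Column selection gives approximation factors that grow with $r$ [5, 16]. On (1), even a factor $1.01$ says little, because a solution is certain to reproduce the data only when its error is below $1/2$. The $(1+\varepsilon)$ guarantee in [11] assumes knowledge of OPT and a starting point near the optimum. Remark 3 there notes that its sufficient condition for such a start is hard to meet.

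Experiments make (1) look difficult. The coordinate descent method of [8] never gets below $1/2$ in 100 runs at each of the ranks $2$, $5$ and $10$. In Table 1 of [11], neither method gets below $1/2$ for $2\le r\le5$. Both papers measure their results against $1/2$, since the true optimum is unknown. We ask: *what is the optimal value of (1), and does smoothed gradient descent find it?*

**Approach and main contributions.** The optimum is governed by the few entries of $\widetilde U\widetilde V^\top$ that lie very close to a half-integer. These entries are strongly dependent, since all $mn$ rounding errors are functions of $(m+n)r$ numbers. We treat them as a sparse geometric graph. Its expansion makes the factors rigid, and its short cycles explain why rank two is special. For fixed $r\ge2$ we prove the following.

- The gap $1/2-\mathrm{OPT}$ has order $1/n$ when $r\ge3$, and order $1/(n\log^{1/4}n)$ when $r=2$ (Theorem 5.1).
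- On a sublevel set that contains the truncated SVD, all stationary points are optimal up to $n^{-4/3}$ (Theorem 5.2). The method of [11], with parameters depending only on $n$, reaches this accuracy and so attains a $1-o(1)$ fraction of the gap (Theorem 5.3).
- Every rank-$r$ matrix consistent with $M$ is within $n^{-1+o(1)}$ of the hidden one on almost all entries (Corollary 5.4). The exponent is optimal. For this model, that answers the question of well-posedness raised in [8, Example 4].

Section 6 lists what remains open. Proofs are in Section 7, and Section 8 credits the techniques that we borrow.

## 2 Notation and assumptions

*Notation.* We write $|\cdot|_2$ for the Frobenius norm, $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_r$ for the $r$-th singular value. The rows of $\widetilde U$ and $\widetilde V$ are $u_i$ and $v_j$, and $\widetilde M=\widetilde U\widetilde V^\top$. Rows and columns of $M$ are the *vertices* of a complete bipartite graph, whose edges are the entries. We identify a vertex with its hidden vector.

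For a matrix $X$, let $\mathrm{err}(X)=|M-X|_\infty$ and $Z=X-\widetilde M$. Given a factorization $X=UV^\top$, write the rows of $U$ and $V$ as $u_i+a_i$ and $v_j+b_j$. We call $a_i,b_j$ the *displacements*. Thus

$$Z_{ij}=\langle a_i,v_j\rangle+\langle u_i,b_j\rangle+\langle a_i,b_j\rangle .$$

*Assumptions.* The rank $r\ge2$ is fixed, $n\le m=O(n)$, and $n\to\infty$. "W.h.p." means with probability $1-o(1)$. Constants $c,C>0$ depend only on $r$ and the bound on $m/n$, unless indicated otherwise.

W.h.p. there are sets $I_0,J_0$ of $r$ rows and $r$ columns such that

$$\max_{i,j}\{\|u_i\|,\|v_j\|\}\le(1+o(1))\sqrt{2\log n},\qquad \sigma_r(\widetilde U_{I_0}),\ \sigma_r(\widetilde V_{J_0})\ge(1-o(1))\sqrt{2\log n}.\tag{2}$$

The first bound is a union bound. For the second, fix $\beta>0$. The ball of radius $\beta\sqrt{2\log n}$ around $\sqrt{2\log n}\,e_l$ has Gaussian measure at least $n^{-1+c_\beta}$, so it contains a row and a column w.h.p.

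**Definition 2.1.** The *side* of an entry is $s_{ij}=\mathrm{sign}(\widetilde M_{ij}-M_{ij})$. Its *slack* is $w_{ij}=\mathrm{dist}(\widetilde M_{ij},\mathbb Z+\frac12)$. The entry is *$(s,\delta)$-tight* if $s_{ij}=s$ and $w_{ij}\le\delta$.

Since $s_{ij}(\widetilde M_{ij}-M_{ij})=\frac12-w_{ij}$, every $X$ satisfies

$$s_{ij}Z_{ij}\le w_{ij}+\mathrm{err}(X)-\tfrac12 .\tag{3}$$

**Definition 2.2.** If $X=UV^\top$ has rank $r$, its tangent space is $T_X=\{AV^\top+UB^\top\}$, which does not depend on the factorization. We call $X$ *stationary* if $\mathrm{err}(X+W)\ge\mathrm{err}(X)$ for all $W\in T_X$.

By convexity of $\mathrm{err}$, this says that no directional derivative of the objective in (1) is negative. In particular, local minimizers of rank $r$ are stationary.

## 3 Gradient descent for the `logsumexp` objective

The smoothing used in [11] is

$$f(X)=\tau\log\Big(\frac1{mn}\sum_{i,j}\cosh\frac{M_{ij}-X_{ij}}\tau\Big).$$

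This function is nonnegative and convex. Its gradient is $(1/\tau)$-Lipschitz and satisfies $|\nabla f|_2\le1$. Moreover [11, Lemmas 4.3 and 4.4],

$$\mathrm{err}(X)-\tau\log(2mn)\le f(X)\le\mathrm{err}(X).\tag{4}$$

We analyze Rule 1 of [11], with the SVD start used in its experiments. We omit the quadratic regularizer, which Remark 4 there reports to be unnecessary in practice.

> **Algorithm 1.**
> 1. Set $\tau=n^{-2}$ and $T=n^{11}$.
> 2. Factor the rank-$r$ truncated SVD of $M$ as $M_r=U_0V_0^\top$, with $U_0^\top U_0=V_0^\top V_0$.
> 3. For $t=0,\dots,T-1$, compute $G_t=\nabla f(U_tV_t^\top)$ and set
> $$U_{t+1}=U_t-n^{-4}G_tV_t,\qquad V_{t+1}=V_t-n^{-4}G_t^\top U_t.$$
> 4. Output $\widehat X=U_TV_T^\top$.

The analysis takes place below the error level $\Lambda_n=\frac23r^{-3/2}\log n$. The starting point lies there.

**Lemma 3.1.** *W.h.p., $\mathrm{err}(M_r)\le0.95\,\Lambda_n$.*

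## 4 Tight entries and rigidity

We first pass from entries to factors. The next lemma is deterministic.

**Lemma 4.1.** *Let $\mathrm{rank}(X)\le r$ and $|Z_{ij}|\le\mu$ on a block $\mathcal S\times\mathcal T$. Suppose that $r$-sets $I\subseteq\mathcal S$, $J\subseteq\mathcal T$ satisfy $\sigma_r(\widetilde U_I),\sigma_r(\widetilde V_J)\ge h>\sqrt{r\mu}$. Then $\sigma_r(X)\ge h^2-r\mu$, and $X$ has a factorization with*

$$\|a_i\|\le\frac{\sqrt r\,\mu}h\quad(i\in\mathcal S),\qquad\|b_j\|\le\frac{(\sqrt r+r\|v_j\|/h)\,\mu}{h-r\mu/h}\quad(j\in\mathcal T).$$

**Layers.** Let $\Omega_0,\dots,\Omega_r$ be disjoint balls of a common radius at most $1/2$, centered at the vertices of a regular simplex inscribed in the unit sphere. Let $\Omega$ be their union. Choose the radius so small that:

- **(B1)** any $r$ points from distinct balls form a matrix with $\sigma_r\ge c$;
- **(B2)** for every $a\in\mathbb R^r$ and index $\beta$, there are $\alpha\ne\beta$ and a sign $s$ with $s\langle a,y\rangle\ge c\|a\|$ for all $y\in\Omega_\alpha$.

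Fix $K\ge2$ and an integer $k\ge1$. The Gaussian law is a mixture in which the uniform law on $K\Omega$ has positive weight. After conditioning on the mixture labels, we can w.h.p. select disjoint *layers* $L_0,\dots,L_k$ of $N=\lfloor c_{K,k}n\rfloor$ vertices each, all independent and uniform on $K\Omega$. Even layers consist of columns and odd layers of rows. The *balls* of a layer are its intersections with the sets $K\Omega_\alpha$.

For large $K$, tight entries meet every large rectangle, even when their average degree is constant.

**Lemma 4.2.** *Fix $\gamma>0$, and let $K$ be large enough in terms of $\gamma$. There is $C'=C'(\gamma,K,k)$ for which the following holds w.h.p. Between any subsets of $L_{k-1}$ and $L_k$ with at least $\gamma N$ elements each, there is an $(s,C'/n)$-tight entry for each sign $s$.*

Walks along tight entries also spread out quickly. Call a path $x_0,\dots,x_k$ with $x_l\in L_l$ *admissible* if all its edges have slack at most $\delta$, and $x_{l-1},x_{l+1}$ lie in different sets $K\Omega_\alpha$ for $0<l<k$.

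**Lemma 4.3.** *Fix $\varepsilon,\rho\in(0,1)$. Put $k=\lceil2/\varepsilon\rceil$, $\delta=n^{-1+\varepsilon}$ and $D=N\delta$, and let $K\ge C/\rho$. W.h.p., with constants independent of $K$:*

*(a) every vertex of norm at least $\rho$ has between $cD$ and $CD$ $(s,\delta)$-tight neighbors, for each sign $s$, in each ball of each layer on the opposite side;*

*(b) any $x_0\in L_0$ and $x_k\in L_k$ are joined by at most $C_kD^k/N$ admissible paths.*

Together these give our main tool.

**Lemma 4.4 (Rigidity).** *Fix $\varepsilon,\rho,\kappa\in(0,1)$. W.h.p., for all $\eta\in[0,1]$, every $X$ with $\mathrm{rank}(X)\le r$ and $\mathrm{err}(X)\le\frac12+\eta$ has a factorization with*

$$\|a_i\|\le\kappa(\eta+n^{-1+\varepsilon})\|u_i\|,\qquad\|b_j\|\le\kappa(\eta+n^{-1+\varepsilon})\|v_j\|$$

*for all vertices of norm at least $\rho$.*

**Vertices near the origin.** Put $\rho_n=(4.8\log n)^{-1/2}$. A vertex is *long*, *short* or *tiny* according as its norm lies in $[\frac14,\infty)$, $[\rho_n,\frac14)$ or $[0,\rho_n)$. Short vertices are still pinned down by the data. Tiny ones need not be, but they can be moved so that none of their constraints bind.

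**Lemma 4.5.** *W.h.p. the following hold, and likewise for columns.*

*(a) For each short row $i$ and unit vector $e$, some long column $j$ has $w_{ij}\le n^{-0.39}$ and $s_{ij}\langle e,v_j\rangle\ge\frac12$.*

*(b) For each tiny row $i$, some $u_i^+$ with $\|u_i^+-u_i\|\le n^{-0.96}$ has $\max_j|M_{ij}-\langle u_i^+,v_j\rangle|\le\frac12-n^{-0.96}$.*

## 5 The optimal error and a solver that attains it

Let $g_n=1/n$ for $r\ge3$, and $g_n=1/(n\log^{1/4}n)$ for $r=2$.

**Theorem 5.1.** *W.h.p., $\mathrm{OPT}\ge\frac12-C/n$. Moreover, for every fixed $x>0$,*

$$\mathbb P\big(\tfrac12-\mathrm{OPT}\le xg_n\big)\le Cx^4+o(1),\qquad\mathbb P\big(\tfrac12-\mathrm{OPT}\ge xg_n\big)\le Cx^{-4}+o(1).$$

The next theorem describes the landscape, down to a scale much finer than $g_n$.

**Theorem 5.2.** *W.h.p., every $X$ with $\mathrm{rank}(X)\le r$ and $\mathrm{err}(X)\le\Lambda_n$ has $\sigma_r(X)\ge1$. If also $\mathrm{err}(X)\ge\mathrm{OPT}+\frac12n^{-4/3}$, then some $W\in T_X$ satisfies*

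$$\mathrm{err}(X+W)\le\mathrm{err}(X)-\tfrac1{20}\big(\mathrm{err}(X)-\mathrm{OPT}\big).$$

*Hence every stationary point with error at most $\Lambda_n$ has error below $\mathrm{OPT}+n^{-4/3}$.*

**Theorem 5.3.** *W.h.p., the output of Algorithm 1 satisfies*

$$|M-\widehat X|_\infty\le\mathrm{OPT}+n^{-4/3}<\tfrac12 .$$

*In particular, $\mathtt{round}(\widehat X)=M$.*

*Analytical complexity.* An iteration takes $O(mnr)$ real operations, counting exponentials. Algorithm 1 is therefore a polynomial-time $(1+3n^{-4/3})$-approximation for (1), w.h.p. We have not tried to optimize $T$.

**Corollary 5.4.** *Fix $\varepsilon,\rho\in(0,1)$. W.h.p., every $X$ of rank at most $r$ with $|M-X|_\infty\le\frac12$, including $\widehat X$, satisfies $|X_{ij}-\widetilde M_{ij}|\le n^{-1+\varepsilon}$ whenever $\|u_i\|,\|v_j\|\ge\rho$.*

**Remark 1.** Rank two differs because of $2\times2$ blocks of $\widetilde M$ that are close to $\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}$ and round to the identity. Lowering the error on such a block requires raising its determinant, which rigidity prevents. For $r=2$, the expected number of these blocks with slack about $\delta$ is of order $(n\delta)^4$ for each dyadic scale of the angle between the two rows. There are order $\log n$ scales.

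**Remark 2.** The exponent in Corollary 5.4 cannot be improved by any estimator. Replace $u_1$ by $(1+\beta/n)u_1$, with $\beta$ a small constant. This changes the law of $u_1$ by $o(1)$ in total variation. By (9) below, it changes $M$ with probability $O(\beta)$. It also moves $\widetilde M_{11}$ by $\beta|\widetilde M_{11}|/n$. So no function of $M$ estimates $\widetilde M_{11}$ with error $o(1/n)$ in probability.

**Remark 3.** Some lower bound on the norms is needed in Corollary 5.4. By (2), every row with $\|u_i\|\le1/(3\sqrt{\log n})$ rounds to zero.

## 6 Conclusion and future work

We found the order of $1/2-\mathrm{OPT}$ for the rounded Gaussian instance, and showed that smoothed gradient descent from the SVD attains almost all of this gap.

The results are asymptotic, and our constants are too large to predict the $100\times75$ experiments of [11]. The proofs do not cover $r=1$, where any two hidden vectors are parallel, or ranks that grow with $n$. We also do not know whether $(\frac12-\mathrm{OPT})/g_n$ converges in law, or whether the exact optimum can be computed efficiently.

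## 7 Proofs of lemmata and theorems

### 7.1 Proof of Lemma 3.1

Let $E=M-\widetilde M$ and $\nu=\frac1{12}(2\pi)^{1-r/2}$. We first show that $\|E\|\le(\nu+o(1))\sqrt{mn}$ w.h.p.

By Plancherel's theorem, and because the Gaussian density is at most $(2\pi)^{-r/2}$, the kernel $e^{\mathrm i\lambda\langle u,v\rangle}$ has operator norm at most $|\lambda|^{-r/2}$ on Gaussian $L^2$. The series

$$\mathtt{round}(z)-z=\sum_{l\ge1}\frac{(-1)^l\sin(2\pi lz)}{\pi l}$$

converges boundedly almost everywhere. So the kernel of $E$ has operator norm at most $\sum_l(\pi l)^{-1}(2\pi l)^{-r/2}\le\nu$.

Truncate the singular expansion of this Hilbert–Schmidt kernel. By the law of large numbers, the sampled finite-rank part has spectral norm at most $(\nu+o(1))\sqrt{mn}$. The expected squared Frobenius norm of the sampled remainder is an arbitrarily small multiple of $mn$. This proves the bound on $\|E\|$.

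The singular values of $\widetilde U/\sqrt m$ and $\widetilde V/\sqrt n$ are $1+o(1)$. Hence the pseudoinverse satisfies $\|M_r^+\|\le(1+o(1))/((1-\nu)\sqrt{mn})$. Since $M_r=MM_r^+M$ and $|E|_\infty\le\frac12$,

$$(M_r)_{ij}=u_i^\top Hv_j+O(1+\|u_i\|+\|v_j\|),\qquad H=\widetilde V^\top M_r^+\widetilde U .$$

Consider the projections $P=MM_r^+$ and $Q=M_r^+M$. Expanding $\widetilde M=M-E$ and using $M-M_r=P^\perp MQ^\perp$ gives

$$\widetilde U(H-I)\widetilde V^\top=\widetilde MM_r^+\widetilde M-\widetilde M=-PEQ+EM_r^+E-P^\perp\widetilde MQ^\perp .$$

Let $\widetilde P$ project onto the range of $\widetilde M$. Since $P$ and $\widetilde P$ have equal rank,

$$\|P^\perp\widetilde P\|=\|\widetilde P^\perp P\|=\|\widetilde P^\perp EM_r^+\|\le\frac\nu{1-\nu}+o(1).$$

The same bound holds for the row spaces. Therefore, for large $n$,

$$\|H-I\|\le\nu+\frac{\nu^2}{1-\nu}+\frac{\nu^2}{(1-\nu)^2}+o(1)\le1.2\,\nu\le0.3\,r^{-3/2}.$$

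The last inequality holds at $r=2$, and $r^{3/2}\nu$ decreases for $r\ge2$. By (2), $\mathrm{err}(M_r)\le(0.6\,r^{-3/2}+o(1))\log n=(0.9+o(1))\Lambda_n$. ∎

### 7.2 Proof of Lemma 4.1

We have $\sigma_r(X)\ge\sigma_r(X_{IJ})\ge h^2-r\mu>0$. So $V_J$ is invertible in any factorization, and a change of basis makes $V_J=\widetilde V_J$. Then $(Z_{ij})_{j\in J}=\widetilde V_Ja_i$, which gives the first bound.

The matrix $A_I$ with rows $a_i$, $i\in I$, thus has norm at most $r\mu/h$. The second bound follows from $(Z_{ij})_{i\in I}=A_Iv_j+(\widetilde U_I+A_I)b_j$. ∎

### 7.3 Proof of Lemma 4.2

Write $x\sim y$ if the pair is $(s,\delta)$-tight. This means that $\langle x,y\rangle$ modulo 1 lies in a given interval of length $\delta$.

If $y$ is uniform on $K\Omega_\alpha$, then $\langle x,y\rangle/(K\|x\|)$ has a bounded unimodal density. The density of $\langle x,y\rangle$ modulo 1 is a Riemann sum of it, so

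$$\mathbb P_y(x\sim y)=\delta\,\big(1+O(1/(K\|x\|))\big).\tag{5}$$

Now let $y$ be uniform on $K\Omega$, and let $x=K\hat x$, $x'=K\hat x'$ with $\hat x,\hat x'\in\Omega$ linearly independent. The pair $K^{-2}(\langle x,y\rangle,\langle x',y\rangle)$ has a bounded, compactly supported, Riemann integrable density that does not depend on $K$. Riemann sums show that

$$g(x,x'):=\delta^{-2}\,\mathbb P_y(x\sim y,\ x'\sim y)\longrightarrow1\qquad(K\to\infty),$$

uniformly in the two intervals. If $\hat x,\hat x'$ lie in different balls, (B1) bounds that density by a constant, and so

$$g(x,x')\le C.\tag{6}$$

Let $h(x,y)=\delta^{-1}\mathbf 1[x\sim y]-1$. For independent uniform $x,y\in K\Omega$, define

$$\|h\|_\square=\sup_{|\varphi|,|\psi|\le1}\mathbb E\,\varphi(x)h(x,y)\psi(y).$$

By Cauchy–Schwarz and (5),

$$\|h\|_\square^2\le\mathbb E_{x,x'}\big|\mathbb E_yh(x,y)h(x',y)\big|\le\mathbb E|g-1|+O(K^{-2}).$$

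By (5), $\mathbb Eg=1+O(K^{-2})$. Almost every pair is linearly independent because $r\ge2$, so $\mathbb E(1-g)_+\to0$ by bounded convergence. Hence $\mathbb E|g-1|\to0$. For large $K$ we get $\|h\|_\square\le\gamma^2/4$, uniformly in $\delta$.

Take $\delta=D/N$ with $D\ge1$ constant. Let $\Phi$ be the same norm of $h$, computed for the empirical measures of the two layers. First replace only the law of $x$ by its empirical measure. By symmetrization with random signs $\xi_i$ and the contraction principle [12, Chapter 4], the expected increase in the norm is at most

$$C\,\mathbb E\sup_{|\psi|\le1}\frac1N\sum_i\xi_i\,\mathbb E_y\big[h(x_i,y)\psi(y)\big]=C\,\mathbb E\Big|\frac1N\sum_i\xi_ih(x_i,y)\Big|\le C\sqrt{\frac{\mathbb Eh^2}N}\le\frac C{\sqrt D}.$$

Repeat this for $y$, conditionally on the $x_i$. For large $D$ we obtain $\mathbb E\Phi\le\gamma^2/2$.

Resampling one vertex changes $\Phi$ by at most $N^{-1}(2+(d+d')/D)$, where $d,d'$ are its old and new degrees. This has second moment $O(N^{-2})$. The Efron–Stein inequality gives $\mathrm{Var}\,\Phi=O(1/N)$, so $\Phi<\gamma^2$ w.h.p. A rectangle as in the statement with no tight entry would force $\Phi\ge\gamma^2$. ∎

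### 7.4 Proof of Lemma 4.3

Part (a) follows from (5), Chernoff's inequality and a union bound, since $D\ge c_{K,k}n^\varepsilon/2$.

For (b), fix $x_0$ and one of the at most $(2r+2)^k$ admissible sequences of balls and sides. Let $P_l(y)$ count the paths from $x_0$ to $y\in L_l$ that follow this sequence. By (a), $\sum_yP_l(y)\le(CD)^l$. We show inductively that $\max_yP_l(y)\le q_l$, where

$$q_1=1,\qquad q_{l+1}=C_kD^{l+1}/N+4q_l\log n .$$

For $x\in L_{l+1}$ in the prescribed ball, $P_{l+1}(x)=\sum_{y\in L_l}P_l(y)\mathbf 1[y\sim x]$. Condition on $x$ and on layers $L_0,\dots,L_{l-1}$ with $\sum_zP_{l-1}(z)\le(CD)^{l-1}$. The summands are then independent. The function $P_{l-1}$ is supported in a ball different from that of $x$, so by (6) the sum has mean at most

$$N\cdot(CD)^{l-1}\cdot C\delta^2=O_k(D^{l+1}/N).$$

Truncate the summands at $q_l$, which changes nothing on the event of the induction hypothesis. A sum of independent variables in $[0,q_l]$ exceeds twice its mean plus $4q_l\log n$ with probability at most $n^{-4}$. A union bound over $x_0$, $x$ and the sequences completes the induction.

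Since $D\ge\log n$, we get $q_k\le C_k(D^k/N+\log^{k-1}n)$. The first term dominates, because $k\varepsilon\ge2$. ∎

### 7.5 Proof of Lemma 4.4

Take $k$ and $\delta$ as in Lemma 4.3. We will choose small constants $\gamma,\theta$ depending on $k$, and only afterwards a large $K$. Let $\Delta\le2$ be the maximum of $|Z_{ij}|$ between $L_{k-1}$ and $L_k$. Put $\mu=\eta+\delta+\theta\Delta\le4$.

*Step 1: most of the last layer moves little.* On this block, the rows of $Z$ lie in the $\ell_\infty$ ball of radius $\Delta$ of a space of dimension at most $2r$. So do the columns. Partition each side into at most $C_\theta$ classes of $\ell_\infty$ diameter at most $\theta\Delta/2$. Then $Z$ varies by at most $\theta\Delta$ between any two classes.

Discard the classes with fewer than $\gamma N/C_\theta$ elements. This removes at most $\gamma N$ vertices per side. For large $K$, Lemma 4.2 gives $\delta$-tight entries of both sides between any two remaining classes. By (3), one of these has $Z_{ij}\le\eta+\delta$ and one has $Z_{ij}\ge-\eta-\delta$. Hence $|Z_{ij}|\le\mu$ on the remaining block.

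If $\gamma<1/(2r+2)$, the remaining vertices meet every ball of both layers. By (B1), Lemma 4.1 applies with $h=cK$. Fix the factorization it provides, and define

$$d(i)=\min\{1,\|a_i\|/\|u_i\|\},\qquad d(j)=\min\{1,\|b_j\|/\|v_j\|\}.$$

Then $d\le C\mu/K^2$ on all but $\gamma N$ vertices of $L_k$.

*Step 2: displacement propagates.* Given a row $i$ and a forbidden index $\beta$, choose $(\alpha,s)$ by (B2) for $a=a_i$. If $v_j\in K\Omega_\alpha$ and $(i,j)$ is $(s,\delta)$-tight, then (3) gives

$$\mu\ge sZ_{ij}\ge(cK-\|b_j\|)\|a_i\|-\|u_i\|\|b_j\|.$$

It follows that

$$d(i)\le C\Big(d(j)+\frac\mu{K\|u_i\|}\Big).\tag{7}$$

Indeed, if $\|b_j\|\le cK/2$ we rearrange. Otherwise $d(j)$ is bounded below by a constant, and (7) is trivial. The same holds with rows and columns exchanged.

*Step 3: all of the first layer moves little.* Start from any $x_0\in L_0$ and apply Step 2 repeatedly, always forbidding the ball of the previous vertex. By Lemma 4.3(a), this produces at least $(cD)^k$ admissible paths along which (7) holds. By Lemma 4.3(b), they have at least $c_kN$ distinct endpoints.

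Choose $\gamma<c_k$. Then some endpoint has $d\le C\mu/K^2$, and hence $d(x_0)\le C_k\mu/K^2$.

*Step 4: conclusion.* Apply (7) to each row of norm at least $\rho$, using a neighbor in $L_0$. Then apply it to each such column, using a neighbor in $L_1$. Every vertex $x$ of norm at least $\rho$ thus has

$$d(x)\le C_k\,\mu\Big(\frac1{K^2}+\frac1{K\|x\|}\Big).\tag{8}$$

For large $K$ this is below 1, so the truncation in $d$ is inactive. On the last two layers, (8) yields $\Delta\le C_k'\mu$, with $C_k'\ge1$ independent of $\theta$ and $K$.

Choose $\theta=1/(2C_k')$. Then $\mu\le\eta+\delta+\mu/2$, so $\mu\le2(\eta+\delta)$. The claim follows from (8) once $K$ is large. None of the events used depends on $X$ or $\eta$. ∎

### 7.6 Proof of Lemma 4.5

Condition on $u_i$ and write $\hat u=u_i/\|u_i\|$. Then $v_j=(z_j/\|u_i\|)\hat u+y_j$, where $z_j=\widetilde M_{ij}\sim N(0,\|u_i\|^2)$ and $y_j$ is an independent standard Gaussian vector in $\hat u^\perp$. Note that $\exp(-1/(8\rho_n^2))=n^{-0.6}$.

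(a) Fix $e=e_1\hat u+e_\perp$, and choose the sign $s$ with $se_1=|e_1|$. With probability at least $cn^{-0.39-0.6}$, the value $z_j$ lies within $n^{-0.39}$ of $\frac12$ and has side $s$. In that case $z_j/\|u_i\|\ge1$, so $j$ is long. Independently, $s\langle e_\perp,y_j\rangle\ge\|e_\perp\|$ with probability at least $c$.

Together these events give $s\langle e,v_j\rangle\ge1$. The probability that no column satisfies them is at most $\exp(-cn^{0.01})$. Take a union bound over rows and a $(1/n)$-net of directions, and use (2).

(b) For $|z|\ge\frac14$, the $N(0,\lambda^2)$ density at $z$ increases with $\lambda\in(0,\rho_n]$. So $\mathbb P(w_{ij}\le n^{-0.95})\le n^{-1.55+o(1)}$. The probability that some tiny row has two such entries is at most $m\,n^{-1.1+o(1)}=o(1)$.

If row $i$ has none, take $u_i^+=u_i$. If it has one, in column $j$, then $\|v_j\|\ge1$, and we take

$$u_i^+=u_i-s_{ij}\,n^{-0.96}\,v_j/\|v_j\|^2 .$$

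This gains $n^{-0.96}$ in column $j$. By (2), it moves the other entries by $o(n^{-0.95})$. ∎

### 7.7 Proof of Theorem 5.1

**Part 1: the gap is at most $C/n$.** We use the following theorem of [1]. Given two finite multisets of vectors in $\mathbb R^d$, one can keep at least a $2^{-d-1}$ fraction of each so that the inner products between them are all nonnegative or all negative.

Let $X$ be optimal. Since $\mathrm{rank}(Z)\le2r$, there is a sign $s$ such that $sZ_{ij}\ge0$ on a rectangle between $L_0$ and $L_1$ with sides at least $2^{-2r-1}N$. By Lemma 4.2 with $k=1$, this rectangle contains an $(s,C/n)$-tight entry. Now (3) gives $\mathrm{OPT}\ge\frac12-C/n$. For $r\ge3$, this also proves the second tail bound.

**Part 2: the gap is at least of order $g_n$.** Let $t=xg_n$, with $x$ a small constant. Give each edge $e=ij$ the *value* $t-\omega_e$, where

$$\omega_e=\omega(u_i,v_j)=\frac{w_{ij}}{\|u_i\|\|v_j\|}.$$

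The value of a walk is the sum of its edge values. A *lollipop* is a cycle together with a path, possibly empty, that meets the cycle only at one of its ends. Its value counts the cycle once and the path twice. Let $\mathcal G$ be the event that every simple path has value at most $2t\log n$, and every lollipop has value at most $0$.

*On $\mathcal G$ and (2), $\mathrm{OPT}\le\frac12-t/4$.*

First, every non-backtracking walk has value at most $2t\log n$. To see this, let $x_q=x_p$, with $p<q$, be its first repetition. Take $l\ge0$ maximal such that $x_{p-i}=x_{q+i}$ for all $0\le i\le l$. The segment from $x_{p-l}$ to $x_{q+l}$ traverses a lollipop. Deleting it leaves a shorter non-backtracking walk whose value is no smaller. Repeating this ends at a simple path.

For an edge $e$ at a vertex $y$, let $\phi(y,e)$ be the supremum of the values of non-backtracking walks that leave $y$ along $e$. Add an empty option, with $\phi(y,\emptyset)=0$. Let $\psi(y,e)$ be the maximum of $\phi(y,\cdot)$ over the options other than $e$. For $e=yz$,

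$$\phi(y,e)=t-\omega_e+\psi(z,e).$$

Choose a best option at each vertex. If it is empty at row $i$, set $a_i=0$. If it is the edge $ij$, set

$$a_i=-\lambda_i\,s_{ij}\,\|u_i\|\frac{v_j}{\|v_j\|},\qquad\lambda_i=\frac{\phi(i,ij)-\psi(i,ij)}2\in[0,\,t\log n].$$

Define the $b_j$ symmetrically. For every edge $e=ij'$ at $i$,

$$-\frac{s_e\langle a_i,v_{j'}\rangle}{\|u_i\|\|v_{j'}\|}\ge\frac{\phi(i,e)-\psi(i,e)}2 .$$

Equality holds if $e$ is the chosen option. If another edge is chosen, the left side is at least $-\lambda_i$ and the right side is at most $-\lambda_i$. If the empty option is chosen, the left side is zero and the right side is nonpositive.

Add these inequalities at the two ends of an edge $e=ij$. The right sides sum to $t-\omega_e$. Also, $|\langle a_i,b_j\rangle|=O(t^2\log^3n)=o(t)$. The resulting matrix $X$ therefore satisfies

$$-o(1)\le s_{ij}(X_{ij}-M_{ij})\le\tfrac12-t\|u_i\|\|v_j\|+o(t),$$

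where the lower bound uses $|Z|_\infty=o(1)$. If $\|u_i\|\|v_j\|\ge\frac13$, the error of this entry is at most $\frac12-t/4$. Otherwise $M_{ij}=0$, and the error is at most $\frac13+o(1)$.

*The event $\mathcal G$ fails with probability at most $Cx^4+o(1)$.*

Put $\Psi(u,v)=e^{-\omega(u,v)/t}$ and $\widehat\Psi(u,v)=(1+\|u\|)\Psi(u,v)(1+\|v\|)$. View $\widehat\Psi$ as a symmetric Hilbert–Schmidt operator on Gaussian $L^2$. We claim that

$$\mathbb E_v\big[\Psi(u,v)(1+\|v\|)\big]\le Ct\|u\|,\qquad\mathrm{tr}\,\widehat\Psi^4\le C\Big(\frac t{ng_n}\Big)^4.\tag{9}$$

Both bounds rest on an elementary estimate. For all $\lambda\in\mathbb R$ and $R,\delta>0$,

$$\mathrm{Leb}\{z\in[0,R]:\mathrm{dist}(\lambda z,\mathbb Z+\tfrac12)\le\delta\}\le10\,\delta R.\tag{10}$$

This is trivial for $\delta>\frac14$. For $\delta\le\frac14$, the set is empty unless $|\lambda|R\ge\frac14$, and then its measure is at most $2\delta(|\lambda|R+1)/|\lambda|$.

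For the first bound in (9), split according to $R=\lceil\|v\|\rceil$ and $q=\lceil\omega/t\rceil$, and apply (10) along rays. The expectation is at most

$$\sum_{R,q\ge1}(1+R)\,e^{1-q}e^{-(R-1)^2/2}\cdot CR^r\cdot qt\|u\|R\le Ct\|u\|.$$

For the second, let $\mathcal V(R,\delta)$ be the volume of the quadruples $(u,u',v,v')$ of norms at most $R$ whose four slacks are at most $\delta$. Let $R\ge1$ and $n^{-2}\le\delta\le1$. In the next two estimates we omit factors $CR^C$.

- The triples $(v,u,u')$ that satisfy their two slack conditions and $\sin\angle(u,u')\le\theta$ have volume at most $\delta^2\theta^{r-1}$. To see this, fix $v$ and apply (10) along rays, first for $u$ and then for $u'$.
- Given $u,u'$, the possible $v'$ have volume at most $\min\{\delta,\ \delta^2/\sin\angle(u,u')\}$. To see this, apply (10) to the components of $v'$ along $u$ and $u'$.

Summing over dyadic $\theta\in[\delta,1]$ gives

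$$\mathcal V(R,\delta)\le CR^C\Big(\delta^{r+2}+\delta^4\sum_\theta\theta^{r-2}\Big)\le CR^C\delta^4(ng_n)^{-4},$$

because the sum is $O(1)$ for $r\ge3$ and $O(\log n)$ for $r=2$. The final bound is trivial for $\delta>1$. Split according to the largest norm and the largest $\omega$ on the 4-cycle. This gives

$$\mathrm{tr}\,\widehat\Psi^4\le\sum_{R,q\ge1}(1+R)^8e^{1-q}e^{-(R-1)^2/2}\,\mathcal V(R,qtR^2),$$

and (9) follows.

Now apply Markov's inequality to $e^{\mathrm{value}/t}$. Integrate a path one vertex at a time, using (9). The probability that some simple path has value above $2t\log n$ is at most

$$Cn^{-2}\sum_{p\ge1}(m+n)^{p+1}(Ct)^p=O(1/n).$$

Consider a lollipop with cycle length $L$ and path length $p$. Use $\Psi^2\le\Psi$ on the path, and integrate from its free end. The value is positive with probability at most $e^{L+2p}(Ct)^p\,\mathrm{tr}\,\widehat\Psi^L$. Since $L\ge4$ is even, $\mathrm{tr}\,\widehat\Psi^L\le(\mathrm{tr}\,\widehat\Psi^4)^{L/4}$. The union bound over lollipops is thus at most

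$$\sum_{L\ge4}\sum_{p\ge0}(Cx)^L(Cnt)^p\le Cx^4 .$$

Rescaling $x$ proves the first tail bound for small $x$. For larger $x$ it is trivial.

**Part 3: for $r=2$, the gap is at most of order $g_n$.** Let $\delta=xg_n$. Call an ordered choice of distinct rows $i,i'$ and distinct columns $j,j'$ an *obstacle* if:

- the four vectors have norms in $[\frac15,3]$, and $\|u_i-u_{i'}\|,\|v_j-v_{j'}\|\le n^{-1/3}$;
- $\widetilde M_{ij},\widetilde M_{i'j'}\in[\frac12+\delta,\frac12+2\delta]$ and $\widetilde M_{ij'},\widetilde M_{i'j}\in[\frac12-2\delta,\frac12-\delta]$.

*An obstacle forces $\frac12-\mathrm{OPT}\le3\delta$.* Put $I=(i,i')$ and $J=(j,j')$. The block $M_{IJ}$ is the identity, and

$$\det\widetilde U_I\,\det\widetilde V_J=\det\widetilde M_{IJ}\in[2\delta,4\delta].$$

Each determinant on the left is at most $3n^{-1/3}$ in absolute value, so each is at least $n^{-2/3-o(1)}$. Let $X$ be optimal. By Lemma 4.4, passing to the factors of $X$ changes each determinant by $O(n^{-0.99})$. Hence $\det X_{IJ}\le(4+o(1))\delta$. On the other hand,

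$$\det X_{IJ}\ge(1-\mathrm{OPT})^2-\mathrm{OPT}^2=2\big(\tfrac12-\mathrm{OPT}\big).$$

*Obstacles exist.* Let $Y$ be their number. Take $1\le\|u\|\le2$, let $u^\perp$ be its rotation by a right angle, and take

$$u'=(1+\alpha)u+\beta u^\perp,\qquad n^{-0.6}\le\beta\le n^{-0.4},\quad|\alpha|\le\beta .$$

A vector $v$ is determined by $z=\langle u,v\rangle$ and $z'=\langle u',v\rangle$, through $\langle u^\perp,v\rangle=(z'-z-\alpha z)/\beta$. The Jacobian of $(z,z')\mapsto v$ is $1/(\beta\|u\|^2)$.

All $v$ with $|z-\frac12|,|z'-\frac12|\le2\delta$ have norm in $[\frac15,3]$, and they lie within $O(\delta/\beta)=o(n^{-1/3})$ of each other. So each of the two columns meets its requirements with probability at least $c\delta^2/\beta$. Therefore

$$\mathbb EY\ge cn^4\int_{n^{-0.6}}^{n^{-0.4}}\beta\,\Big(\frac{\delta^2}\beta\Big)^2d\beta\ge c(n\delta)^4\log n=cx^4 .$$

Disjoint quadruples are independent. Condition on the vectors of one obstacle, and consider a quadruple with $q\in\{1,2,3\}$ vertices outside it. Reveal these vertices so that each is adjacent, in the new 4-cycle, to a known vertex. Each must fall in a strip of width $O(\delta)$. The last must also lie within $n^{-1/3}$ of the other vertex on its side.

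The conditional expected number of such obstacles is thus $O((n\delta)^qn^{-1/3})=o(1)$. At most four ordered quadruples share the same vertices. So $\mathrm{Var}\,Y\le(4+o(1))\mathbb EY$, and $\mathbb P(Y=0)\le Cx^{-4}$. Rescaling $x$ finishes the proof. ∎

### 7.8 Proof of Theorem 5.2

Write $\mathrm{err}(X)=\frac12+\eta$ and $\delta=n^{-0.99}$. Lemma 4.1 applies to the whole matrix, with $I_0,J_0$ from (2) and $\mu=\eta+1$. Here $h^2=(3-o(1))r^{3/2}\Lambda_n$, so $r\mu/h^2\le(1+o(1))/(3\sqrt r)$. In particular $\sigma_r(X)\ge1$.

Given $X=UV^\top$ and any target factors $U^\circ,V^\circ$, put $A=U-U^\circ$ and $B=V-V^\circ$, with rows $A_i,B_j$. Then $W=-AV^\top-UB^\top$ lies in $T_X$, and

$$X+W=U^\circ V^{\circ\top}-AB^\top .\tag{11}$$

In the first two cases below, the target is $(\widetilde U,\widetilde V)$. In those cases $\mathrm{err}(X)-\mathrm{OPT}\le2\eta$ by Theorem 5.1, so it suffices to show that $\mathrm{err}(X+W)\le\frac12+0.9\,\eta$.

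*Case 1: $\eta\ge6/\Lambda_n$.* The factorization of Lemma 4.1 has, for all $i,j$,

$$\|a_i\|\|b_j\|\le(1+o(1))\,\frac{1+r^{-1/2}}{3-r^{-1/2}}\cdot\frac{(\eta+1)^2}{\Lambda_n}\le\frac34\Big(\frac{\eta(\eta+2)}{\Lambda_n}+\frac1{\Lambda_n}\Big)\le\Big(\frac78+o(1)\Big)\eta .$$

Now use (11).

*Case 2: $\delta\le\eta<6/\Lambda_n$.* Use the factorization of Lemma 4.4 with $\varepsilon=0.01$, $\rho=\frac14$ and a small $\kappa$. Long vertices have relative displacement at most $\zeta=2\kappa\eta=O(1/\log n)$.

For any other row, $(Z_{ij})_{j\in J_0}=(\widetilde V_{J_0}+B_{J_0})a_i+B_{J_0}u_i$, where $|Z|_\infty\le2$ and $\|B_{J_0}\|=o(1)$. Columns are symmetric. By (2),

$$\text{short and tiny vertices have displacement at most }C/\sqrt{\log n}.\tag{12}$$

If at least one of $i,j$ is long, then (2) and (12) give $\|a_i\|\|b_j\|\le C\zeta$, with $C$ independent of $\kappa$. For small $\kappa$ this is at most $\eta/2$. If neither is long, then $M_{ij}=0$ and $|(X+W)_{ij}|\le\frac1{16}+o(1)$.

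*Case 3: $\eta<\delta$.* Let $X^\star$ be optimal. Apply Lemma 4.4, with $\delta$ in place of $\eta$, to both $X$ and $X^\star$. In both factorizations, long vertices have displacement $O(\delta\sqrt{\log n})$, and (12) holds by the same argument.

For a short row, take the column $j$ that Lemma 4.5(a) assigns to the direction of $a_i$. Then (3) gives

$$n^{-0.39}+\delta\ge(\tfrac12-\|b_j\|)\|a_i\|-\|u_i\|\|b_j\|.$$

So short vertices have displacement $O(n^{-0.39})$ in both factorizations.

As the target, take the factors of $X^\star$, with each tiny vertex replaced by the vector from Lemma 4.5(b). There are three kinds of entries in (11).

- *Neither vertex is long.* The error is at most $\frac1{16}+o(1)$.
- *One is tiny and the other is long.* The target has error at most $\frac12-n^{-0.96}+O(\delta\sqrt{\log n})$, and $\|A_i\|\|B_j\|=O(\delta)$. The total is below $\frac12-C/n\le\mathrm{OPT}$.
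- *One is long and the other is short or long.* The target has error at most OPT, and $\|A_i\|\|B_j\|\le n^{-1.38+o(1)}$.

Thus $\mathrm{err}(X+W)\le\mathrm{OPT}+o(n^{-4/3})$, which proves the claim. ∎

### 7.9 Proof of Theorem 5.3

Let $F(U,V)=f(UV^\top)$, $F_t=F(U_t,V_t)$ and $X_t=U_tV_t^\top$. We show by induction that $F_t\le F_0$ and $\|U_t^\top U_t-V_t^\top V_t\|\le1$.

Assume this up to time $t$. By (4) and Lemma 3.1, $\mathrm{err}(X_t)\le\Lambda_n$, so $\|X_t\|=O(n\log n)$. The balance condition gives $\|U_t\|^4\le\|X_t\|^2+\|U_t\|^2$, and likewise for $V_t$. Hence $\|U_t\|^2,\|V_t\|^2=O(n\log n)$.

Within distance 1 of $(U_t,V_t)$, the Hessian of $F$ therefore has norm $O(n^3\log n)$. The step has length below 1, so

$$F_{t+1}\le F_t-\tfrac12n^{-4}|\nabla F_t|_2^2 .\tag{13}$$

In the update of $U^\top U-V^\top V$, the first-order terms cancel. The change has norm at most $n^{-8}|\nabla F_t|_2^2\le2n^{-4}(F_t-F_{t+1})$. These bounds sum to at most $2n^{-4}F_0\le1$, which closes the induction.

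Suppose that $\mathrm{err}(X_t)\ge\mathrm{OPT}+\frac12n^{-4/3}$, and take $W$ from Theorem 5.2. By convexity and (4),

$$\langle G_t,W\rangle\le f(X_t+W)-f(X_t)\le-n^{-4/3}/50 .$$

We have $|W|_\infty\le2\Lambda_n$. Since $\sigma_r(X_t)\ge1$, we also have $\sigma_r(U_t),\sigma_r(V_t)\ge c(n\log n)^{-1/2}$. Set

$$A=WV_t(V_t^\top V_t)^{-1},\qquad B^\top=U_t^+(W-AV_t^\top).$$

Then $W=AV_t^\top+U_tB^\top$ and $|A|_2,|B|_2=O((n\log n)^{3/2})$. The derivative of $F$ in the direction $(A,B)$ is $\langle G_t,W\rangle$, so $|\nabla F_t|_2\ge n^{-3}$.

By (13), each such step lowers $F$ by at least $\frac12n^{-10}$. Since $0\le F_t\le\Lambda_n$, some $t<T$ has $\mathrm{err}(X_t)<\mathrm{OPT}+\frac12n^{-4/3}$. Monotonicity of $F$ and (4) then give $\mathrm{err}(\widehat X)\le\mathrm{OPT}+n^{-4/3}$. Since $n^{-4/3}=o(g_n)$, Theorem 5.1 shows that this is below $\frac12$ w.h.p. ∎

### 7.10 Proof of Corollary 5.4

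Apply Lemma 4.4 with $\eta=0$ and with $\varepsilon/2$ in place of $\varepsilon$. By (2), $|Z_{ij}|\le3n^{-1+\varepsilon/2}\|u_i\|\|v_j\|\le n^{-1+\varepsilon}$. ∎

## 8 Connections with other related work

The closest statistical precedent is Chebyshev regression with uniform noise, where Knight [10] and Yi and Neykov [17] obtain the rate $1/n$. Inequality (3) is the matrix form of the critical inequalities of [17]. In regression the design is known and the noise is independent of it. In (1), both factors are unknown and they determine the noise.

One-bit matrix completion [3, 7] and average-case $\ell_1$ approximation [15] also rely on independent noise. Reconstruction of random geometric graphs [6] shares our deterministic thresholds, but does not concern the value or the landscape of an approximation problem.

Several steps adapt known ideas. Lemma 4.1 is a skeleton argument in the style of [9]. The sampling step in Lemma 4.2 follows the treatment of the cut norm in [14]. The path counting in Theorem 5.1 parallels the first-moment bound for minimum mean-weight cycles [13], and building a certificate from non-backtracking walks is familiar from LP decoding [2]. Excluding stationary points by comparing an error bound with the bilinear remainder, as in (11), is a standard device in composite optimization [4].
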